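# Horizon-Independent Minimax Prediction and Complex Matroids: Exponential Families with a Corner

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential prediction under logarithmic loss against a regular exponential family with a Lebesgue density on $\mathbb R^d$. The minimax strategy does not depend on the horizon precisely when sequential normalized maximum likelihood (SNML) is exchangeable. The families with this property are known for $d=1$. We show that every complex matrix gives such a family. In general these families are neither products nor invariant under a transitive affine group. We then prove a converse in every dimension, for families with a *corner*. This means that some coordinates are unconstrained, and that the density of the others is, at one vertex of their support, a product of powers times a positive differentiable factor. Such a family has exchangeable SNML iff it comes from a complex matrix, with shape parameters that are balanced on the circuits of its matroid. An example shows that differentiability cannot be weakened to continuity.

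## 1 Introduction

In online prediction under logarithmic loss, a forecaster sees $x^{t-1}=(x_1,\dots,x_{t-1})$, announces a density for $x_t$, and pays minus its logarithm at the outcome. The regret compares the total loss with that of the best i.i.d. expert $p_\theta$ in hindsight. The worst-case regret is minimized by normalized maximum likelihood (NML), which in general needs the horizon and integrates over all possible futures.

Hedayati and Bartlett [2012] identified when this is unnecessary. The one-step strategy SNML equals NML iff it is exchangeable, and both are then Bayesian prediction with Jeffreys prior. We call such a class of experts *horizon-free*. Their theorem does not say which classes these are.

In dimension one, the horizon-free exponential families are the Gaussian, gamma and Tweedie 3/2 families [Bartlett et al., 2013]. Products of these are horizon-free, and so are group-invariant families such as the Gaussians with unknown mean and variance [compare Liang and Barron, 2004]. Harremoës [2018] showed that the question is dual to that of exact saddlepoint approximations [Daniels, 1980, Blæsild and Jensen, 1985]. Further examples can therefore come from reproductive models [Barndorff-Nielsen and Blæsild, 1988]. He judged a full catalog in dimension two or more to be out of reach, because it requires solving complicated partial differential equations.

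We give a new source of horizon-free families, the Cauchy–Binet formula. It applies to every complex matrix. For instance, take linear regression with known noise variance on more design directions than regressors, each direction scaled by a Gaussian amplitude of unknown variance. This model is horizon-free iff it has exactly two real responses.

Our main theorem says that, in every dimension, there is no other source among families with a corner (Definition 5). This class contains every regular family with a density whose convex support is $\mathbb R^d$. It also contains those on an orthant, simplex or cube whose carrier is a product of powers times a smooth positive function near one vertex. No independence, Gaussianity or complex structure is assumed; all three are conclusions. Families without a corner, such as the Wishart families, are not classified here.

## 2 Definitions and Notations

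Throughout, a *family* is
$$p_\theta(x)=h(x)\exp\big(x^\top\theta-A(\theta)\big),\qquad x\in\mathbb R^d,$$
where $h$ is a finite nonnegative Lebesgue density and $\Theta=\{A<\infty\}$ is nonempty and open. Let $\Omega$ be the interior of the convex support of $h$. Outcomes are taken in $\Omega\cap\{h>0\}$. The map $\nabla A:\Theta\to\Omega$ is an analytic diffeomorphism. Its inverse is $\nabla\varphi$, where $\varphi(x)=\sup_\theta[x^\top\theta-A(\theta)]$.

Jeffreys prior has density $J=(\det\nabla^2A)^{1/2}$. We write $\hat p(x^n)=\sup_\theta p_\theta(x^n)$ and
$$Z_n(x)=e^{-n\varphi(x)}\int_\Theta e^{n(x^\top\theta-A(\theta))}J(\theta)\,d\theta .$$
Thus the Jeffreys mixture density of $x^n$ is $Z_n(\bar x_n)\hat p(x^n)$, where $\bar x_n$ is the sample mean.

Products and quotients of vectors are taken coordinatewise. For exponents, $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$.

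**Definition 1 (Conditional Regret)** Given an initial sequence $x^m$, the regret of a strategy $p$ on $x^n$ is $\log\big(\hat p(x^n)/p(x_{m+1}^n\mid x^m)\big)$.

**Definition 2 (NML and SNML)** NML with horizon $n$ is the density of $x_{m+1}^n$ proportional to $\hat p(x^n)$. It is minimax optimal. SNML predicts each $x_t$, $t>m$, with the density proportional to $\hat p(x^t)$.

**Definition 3 (Horizon-Free)** A family is horizon-free if, for some initial sequence, SNML is defined and is invariant under permutations of the subsequent outcomes.

**Definition 4 (Matroid Family)** Take linear forms $\ell_1,\dots,\ell_r$ on $\mathbb C^k$ with trivial common kernel, integers $j_0,\dots,j_r\ge0$, and shapes $\nu_1,\dots,\nu_r>0$. We allow $r=0$ and $k=0$. Write
$$y=(\zeta,z_0,\dots,z_r)\in\mathbb C^k\times\mathbb R^{j_0}\times\dots\times\mathbb R^{j_r}=\mathbb R^q ,$$
and define real symmetric matrices by
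$$y^\top M_0y=\|z_0\|^2,\qquad y^\top M_iy=|\ell_i(\zeta)|^2+\|z_i\|^2,\qquad M(\tau)=M_0+\sum_{i=1}^r\tau_iM_i .$$
The matroid family on $(0,\infty)^r\times\mathbb R^q$ has carrier
$$h(\tau,\xi)=\mathcal N\big(\xi;0,M(\tau)\big)\prod_i\frac{\tau_i^{\nu_i-1}}{\Gamma(\nu_i)} .$$
With $\theta=(-s,y)$, its parameter space is $\{w_1,\dots,w_r>0\}$, and
$$A=\tfrac12y^\top M_0y-\sum_{i=1}^r\nu_i\log w_i,\qquad w_i=s_i-\tfrac12y^\top M_iy. \tag{1}$$
A *basis* is a set of $k$ indices whose forms are linearly independent. A *circuit* is a minimal dependent set. The family is *balanced* if $\omega_i=(j_i+2)/(2\nu_i)$ is constant on every circuit.

Equal shapes with all $j_i=0$ are balanced for every choice of forms.

**Definition 5 (Corner)** A family has a corner if there are affine coordinates $x=(\tau,\xi)\in\mathbb R^r\times\mathbb R^q$ and numbers $\nu_i>0$ such that:

(a) $\Omega=\Omega_0\times\mathbb R^q$ with $\Omega_0\subseteq(0,\infty)^r$.

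(b) Under each $p_\theta$, as $\tau\to0$ in the orthant, the marginal density of $\tau$ is
$$\big(c_\theta+e_\theta^\top\tau+o(\|\tau\|)\big)\prod_i\tau_i^{\nu_i-1}$$
for some $c_\theta>0$ and $e_\theta\in\mathbb R^r$.

We allow $q=0$. We also allow $r=0$, where the only requirement is $\Omega=\mathbb R^d$.

Every matroid family has a corner, since its $\tau_i$ are independent gamma variables.

## 3 Main Results

Lemma 3.1 turns exchangeability into an integral identity. Theorem 3.2 verifies the identity for balanced matroid families, and Theorem 3.3 is the converse.

We use the following part of Theorem 3.3 of Hedayati and Bartlett [2012]: for a family as in Section 2, if SNML is exchangeable, then NML equals the Jeffreys strategy at every horizon. The lemma is essentially known [Bartlett et al., 2013, Harremoës, 2018].

**Lemma 3.1** *A family is horizon-free iff, for some $n_0>0$ and some finite function $C$,*
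$$Z_n(x)=C(n)\qquad\text{for all }x\in\Omega\text{ and all real }n\ge n_0. \tag{2}$$
*In that case SNML, NML and the Jeffreys strategy agree after every initial sequence of length $m\ge n_0$. Their prediction is*
$$p(x_{n+1}\mid x^n)=\frac{C(n+1)}{C(n)}\,\frac{\hat p(x^{n+1})}{\hat p(x^n)}, \tag{3}$$
*and their regret on every continuation is $\log\hat p(x^m)+\log\big(C(m)/C(n)\big)$.*

**Proof** Under (2), the Jeffreys mixture is $C(n)\hat p(x^n)$. This gives exchangeability and all the remaining assertions.

Conversely, suppose that NML equals the Jeffreys strategy. For each integer $n>m$, $Z_n$ then equals a constant $C(n)$ on a set of positive measure. The Laplace transform $Z_ne^{n\varphi}$ is analytic inside its convex domain of finiteness, so it equals $C(n)e^{n\varphi}$ on the part of that interior in $\Omega$. By Landau's theorem, the Laplace transform of a positive measure is singular at the ends of its interval of convergence. Applying this along lines shows that the domain contains $\Omega$.

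Finally, $Z_n(x)$ is the $n$th moment of the image of $J\,d\theta$ under $\theta\mapsto e^{x^\top\theta-A(\theta)-\varphi(x)}\in(0,1]$. The integer moments with $n>m$ determine this measure. It therefore does not depend on $x$, which gives (2) for real $n$. ∎

**Theorem 3.2** *Every balanced matroid family is horizon-free. For $n>\max_i\omega_i$ and any basis $B$, identity (2) holds with*
$$C(n)=\Big(\frac{2\pi}n\Big)^{q/2}E_{j/2}(n)\prod_{i\in B}\frac n{n-\omega_i},$$
*where $j=(j_1,\dots,j_r)$ and*
$$E_\alpha(n)=\prod_{i=1}^r\sqrt{\nu_i}\;e^{n\nu_i}(n\nu_i)^{\alpha_i-n\nu_i}\,\Gamma(n\nu_i-\alpha_i). \tag{4}$$

**Proof** Put $g(\lambda)=\det M(\lambda)^{1/2}$. The Hessian of (1) is the quadratic form
$$\sum_i\nu_i\,dw_i^2/w_i^2+dy^\top M(\nu/w)\,dy .$$
The map $(s,y)\mapsto(w,y)$ has Jacobian one, so $J=g(\nu/w)\prod_i\sqrt{\nu_i}/w_i$.

At $x=(\lambda,b)$ we have
$$x^\top\theta-A(\theta)=\sum_i(\nu_i\log w_i-\lambda_iw_i)+b^\top y-\tfrac12y^\top M(\lambda)y .$$
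Integrate over $y$ and substitute $\gamma_i=n\lambda_iw_i$. This gives $Z_n(x)=(2\pi/n)^{q/2}\,\mathcal Lg(\lambda)/g(\lambda)$, where
$$\mathcal LV(\lambda)=\int V\Big(\frac{n\nu\lambda}{\gamma}\Big)\prod_i\sqrt{\nu_i}\,e^{n\nu_i-\gamma_i}\Big(\frac{\gamma_i}{n\nu_i}\Big)^{n\nu_i}\frac{d\gamma_i}{\gamma_i}. \tag{5}$$
Monomials are eigenfunctions of this operator: $\mathcal L\lambda^\alpha=E_\alpha(n)\lambda^\alpha$.

The determinant of a Hermitian form over $\mathbb R$ is the square of its determinant over $\mathbb C$. The Cauchy–Binet formula therefore gives
$$g(\lambda)=\sum_{B\text{ a basis}}\big|\det(\ell_i)_{i\in B}\big|^2\,\lambda^{j/2+1_B}, \tag{6}$$
where $1_B$ is the indicator vector of $B$. The term of $B$ has eigenvalue $E_{j/2}(n)\prod_{i\in B}n/(n-\omega_i)$.

Any two bases are joined by a sequence of exchanges of two indices lying in a common circuit. By balance, all terms of (6) have the same eigenvalue. So $g$ is an eigenfunction, and (2) follows. ∎

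**Theorem 3.3** *For a family with a corner, in any dimension, the following are equivalent.*

*(a) The family is horizon-free.*

*(b) After every sufficiently long initial sequence, the Jeffreys strategy equals NML at all horizons.*

*(c) The family is the image of a balanced matroid family under an invertible affine map.*

**Proof** Theorem 3.2 and Lemma 3.1 give (c) ⇒ (a) ⇒ (b). Under (b), each Jeffreys prediction is the last step of an NML strategy. So SNML is Bayesian, which gives (a). For (a) ⇒ (c), see the appendix. ∎

In particular, the only horizon-free families with $\Omega=\mathbb R^d$ are the Gaussian location families. A horizon-free family with a corner and $q=0$ is an affine image of a product of gamma families, so its support cannot be bounded.

The next result shows that neither products nor symmetry explain Theorem 3.2. Call a matroid family *connected* if $r\ge2$, all $j_i$ vanish, the shapes are equal, and any two indices lie in a common circuit.

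**Proposition 3.4** *A connected matroid family is not an affine image of a nontrivial product, and its affine symmetries are not transitive on $\Theta$. If two connected families are affinely equivalent, then their point configurations $([\ell_i])$ in $\mathbb{CP}^{k-1}$ agree up to relabeling, a projective map and complex conjugation.*

**Proof** The $w_i$ are the irreducible factors of the denominator of $\nabla A$. In a product, each $w_i$ would involve one block of variables only, and both blocks would occur. No circuit could then meet both blocks.

An affine equivalence permutes the $w_i$ up to positive factors. Comparing their quadratic parts gives an invertible real-linear map $R$ with $|\ell_i(R\zeta)|=c_i|\ell'_{\pi(i)}(\zeta)|$. Hence $\ell_i\circ R$ is a multiple of $\ell'_{\pi(i)}$ or of its conjugate. The linear relation of a circuit, composed with $R$, splits into a linear and an antilinear relation. By minimality, only one type occurs in that circuit. By connectedness, $R$ is linear or antilinear, which proves the last assertion.

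The symmetries with $\pi$ the identity and $R$ linear form a subgroup of finite index. For these, $\ell_i\circ R=\mu_i\ell_i$, and the circuit relations force all $\mu_i$ to be equal. This subgroup preserves $w_2/w_1$, so the full group is not transitive. ∎

For $r>k$, generic configurations depend on $(k-1)(r-k-1)$ complex parameters. They give continuously many inequivalent horizon-free families with the same function $C$. The first case is the cross-ratio of four points, in dimension $d=8$.

## 4 Examples

**A Complex Channel** In each round, independent circular Gaussian inputs $X_1,\dots,X_r$ with unknown variances produce outputs
$$Y_i=\ell_i(\beta)X_i+\text{standard complex Gaussian noise},$$
where $\beta\in\mathbb C^k$ is unknown. The forecaster predicts the pair $(X,Y)$. A Vandermonde matrix of forms describes a channel with $k$ taps and $r$ subcarriers.

The sufficient statistic follows a matroid family with $\tau_i=|X_i|^2$, $\nu_i=1$ and $j_i=0$. After two observations, (3) is exactly minimax for every horizon, with
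$$C(n)\propto\big(e^nn^{-n}\Gamma(n)\big)^r(n-1)^{-k}.$$
Evaluating (3) needs only sample variances and least squares.

**Real Regression** Take nonzero vectors $a_1,\dots,a_r$ spanning $\mathbb R^k$, with $r>k$. Let $X_i\sim\mathcal N(0,\sigma_i^2)$ be independent, and let $Y_i=X_i\beta^\top a_i+\mathcal N(0,I_\rho)$. The unknowns are the $\sigma_i$ and $\beta\in\mathbb R^{k\times\rho}$, and the forecaster again predicts $(X,Y)$.

The sufficient statistic has a corner with $\nu_i=1/2$, and its log-partition function has the form (1) with
$$\det M(\lambda)=\det\Big(\sum_i\lambda_ia_ia_i^\top\Big)^\rho .$$
The inner determinant is multi-affine and is not a monomial. Step 4 of the appendix shows that, in a horizon-free family, every irreducible factor of $\det M$ other than a coordinate has multiplicity two. So $\rho=2$ is necessary. It is sufficient by Theorem 3.2, on reading the two responses as one complex number.

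**A Nondifferentiable Corner** Let $a(w)=-2\nu\log(\sqrt{w_1w_2}-1)$ for $w>0$ with $w_1w_2>1$. By the binomial series, $e^a$ is the Laplace transform of
$$h_0(\tau)=\sum_{i\ge0}\frac{\Gamma(2\nu+i)}{\Gamma(2\nu)\,i!}\,\frac{(\tau_1\tau_2)^{\nu-1+i/2}}{\Gamma(\nu+i/2)^2}.$$
The carrier $h_0(\tau)\,\mathcal N(\xi;0,\tau_1)$ on $\mathbb R^3$ has $A=a(w)$ with $w=(s_1-y^2/2,\,s_2)$. It satisfies Definition 5 with $O(\|\tau\|)$ in place of $o(\|\tau\|)$.

Write $w=\rho(e^t,e^{-t})$ and $\lambda=\sigma(e^{-t_0},e^{t_0})$. Then $\lambda^\top w=2\sigma\rho\cosh(t-t_0)$ and
$$J\,dw=2\nu^{3/2}\rho^{1/2}(\rho-1)^{-2}e^{-t/2}\,d\rho\,dt .$$
Using $\int e^{-z\cosh t-t/2}dt=\sqrt{2\pi/z}\,e^{-z}$, we get, for $2n\nu>1$,
$$\int e^{-n(\lambda^\top w+a(w))}J\,dw=c_n\sqrt{\lambda_1}\;\sigma^{-2n\nu}e^{-2n\sigma}.$$
The integral over $y$ cancels $\sqrt{\lambda_1}$. The maximum of $e^{-n(\lambda^\top w+a(w))}$ is $c_n'\sigma^{-2n\nu}e^{-2n\sigma}$. So (2) holds.

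Here $\nabla A$ is not rational, so the family is not an affine image of a matroid family. Theorem 3.3 thus fails if $o$ is replaced by $O$ in Definition 5.

## Appendix

**Proof of Theorem 3.3, (a) ⇒ (c).** Assume (2), and put $\hbar=1/n$. Step 1 shows that $\nabla\varphi$ is algebraic. Step 2 deduces that $\varphi$ is quadratic in the unconstrained coordinates. Step 3 uses the corner to obtain the form (1). Step 4 finds the complex structure.

We use two standard tools.

*Laplace's method* [Hörmander, 1983, Section 7.7]. An integral with a nondegenerate maximum has an asymptotic expansion in $\hbar$. Each coefficient is a smooth function of finitely many derivatives of the phase and the amplitude at the maximum. The expansion may be differentiated in parameters. In our integrals, the region away from the maximum contributes an exponentially small amount.

*Puiseux's theorem with parameters* [Pawłucki, 1984]. Let $f(\varepsilon,z)$ be semialgebraic, defined for $z$ in an open set and small $\varepsilon>0$. For $z$ in a dense open semialgebraic subset, $f$ is a series in a root of $\varepsilon$ with finitely many negative powers. The coefficients are analytic and semialgebraic. The series converges locally uniformly and may be differentiated termwise.

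### Step 1: The gradient is algebraic

This step does not use the corner. It combines the auxiliary polynomials of transcendence theory with the action of polynomial differential operators on Laplace expansions. The latter is also used by Kontsevich and Odesskii [2023] for a related exactness problem.

Fix $x_0\in\Omega$ and coordinates with $\nabla^2\varphi(x_0)=I$. Let $\mathcal O$ be the ring of convergent real power series in $u=x-x_0$. For $v=\sum_a\hbar^av_a\in\mathcal O[\hbar]$, let $\operatorname{ord}v$ be the least vanishing order at $x_0$ of the $v_a$.

Fix a directional derivative $\partial$, and put $\eta=\partial\varphi$ and $Y=\eta+\hbar\partial$. Let $W(H,K)$ be the real span of the functions
$$\hbar^a\,c(x)\,Y^b1,\qquad a+b\le H,\quad c\text{ a polynomial of degree}\le K.$$
Its elements have degree at most $H$ in $\hbar$, and $Y\,W(H,K)\subseteq W(H+1,K)$. Non-integer bounds $H,K$ are rounded down.

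**Claim.** *Let $0\ne v\in W(H,K)$. Let $G\in\mathcal O$ have a nonnegative lowest homogeneous part, of degree at least $2(K+2H+1)$. Then some coefficient $v_a$ satisfies*
$$\operatorname{ord}(v_a-Gf)\le\operatorname{ord}v+2H\qquad\text{for all }f\in\mathcal O .$$

*Proof.* For $f$ analytic near $\theta_0=\nabla\varphi(x_0)$, let $Tf$ be the Laplace expansion of
$$C(n)^{-1}e^{-n\varphi(x)}\int f(\theta)\,e^{n(x^\top\theta-A(\theta))}J\,d\theta,$$
localized near $\theta_0$. Then $T=\sum_i\hbar^iL_i$. Here $L_i$ is a differential operator of order at most $2i$, whose top-order part at $x_0$ is $(\Delta/2)^i/i!$.

Since $Y^b1=e^{-n\varphi}(\hbar\partial)^be^{n\varphi}$, differentiating (2) shows that $Y^b1$ is $T$ applied to the $b$th power of a linear function of $\theta$. Integration by parts gives
$$x_i\,Tf=T\big(f\,\partial_iA-\hbar J^{-1}\partial_i(Jf)\big).$$
Hence $v=Tf$ for some $f$ of degree at most $K+H$ in $\hbar$.

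Give $u$ weight one and $\hbar$ weight two. Let $F=\sum_{a\le H}\hbar^aF_a(u)$ be the part of $v$ of lowest weight. That weight is at most $\operatorname{ord}v+2H$. The operator $T$ does not lower weights, and it acts on lowest-weight parts as $e^{\hbar\Delta/2}$. So $e^{-\hbar\Delta/2}F$ has degree at most $K+H$ in $\hbar$. With $N=K+2H+1$, this gives
$$\sum_{a=0}^H\frac{(-\Delta/2)^{i-a}F_a}{(i-a)!}=0,\qquad K+H<i\le N .$$
Apply $(-\Delta/2)^{N-i}$ to the $i$th equation. The square matrix with entries $i!/(i-a)!$ is invertible, because its column $a$ is a polynomial of degree $a$ in $i$. Hence $\Delta^{N-a}F_a=0$, and so $\Delta^NF_a=0$, for all $a$.

Choose $a$ with $F_a\neq0$. This form is the lowest part of $v_a$. It is a sum of terms $\|u\|^{2i}\times(\text{harmonic})$ with $i<N$. It is therefore orthogonal, on the unit sphere, to all polynomials of degree at most $\deg F_a-2N$.

If the claim failed for this $a$, we would have $F_a=G_0R$, with $G_0$ the lowest part of $G$. Orthogonality to $R$ would give $\int G_0R^2=0$, which is impossible. ∎

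Suppose now that $\eta$ is transcendental over $\mathbb R(x)$.

*Auxiliary operators.* The functions $P(x,\eta(x))$ with $\deg P\le e$ form a space of dimension $\binom{e+d+1}{d+1}$. Vanishing to order $o$ imposes $O(o^d)$ linear conditions. After squaring, we get nonzero functions $\psi=P(x,\eta(x))\ge0$, of degree $e$ and vanishing order $o$, with $e/o$ as small as we like.

Let $\Psi=P(x,Y)$, with the $x$'s on the left. Then $\Psi=\psi+\sum_{a\ge1}\hbar^aS_a$, where $S_a$ is a differential operator of order at most $a$. Modulo $\hbar^{H'}$, for $j\ge2H'$, we have
$$\Psi^jv\in\psi^{j-2H'}\mathcal O[\hbar],\qquad \operatorname{ord}\Psi^jv\le\operatorname{ord}v+jo+H'(o+2). \tag{7}$$
For the first statement, let $I_t$ be the ideal generated by the $\psi^i\hbar^a$ with $i+2a\ge t$. Then $\Psi I_t\subseteq I_{t+1}$. For the second, give $u$ weight one and $\hbar$ weight $o+2$. Then $\Psi$ raises the lowest weight by exactly $o$. Modulo $\hbar^{H'}$, the lowest weight exceeds the order by at most $H'(o+2)$.

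*Too many independent functions.* Fix an integer $L\ge1$, and put $m_i=(1+7Li)K$. We prove the following by induction on $i$.

> For every $\varepsilon>0$ and all large $K$, the space $W(\varepsilon K,(1+\varepsilon)K)$ contains at least $(L/2)^iK^d/d!$ elements whose Taylor polynomials of degree $m_i$ are linearly independent over $\mathbb R[\hbar]$.

For $i=0$, take the monomials of degree at most $K$.

For the inductive step, given $\varepsilon$, choose $\psi$ with $e/o\le\varepsilon/(14L)$. For $0<\varepsilon'\le\varepsilon/2$, put
$$H=\lfloor\varepsilon'K\rfloor,\qquad H'=2H+1,\qquad j=2H'+\lceil6K/o\rceil .$$
Fix $\varepsilon'$ so small that, for large $K$,
$$jo+H'(o+2)\le7K,\qquad(1+\varepsilon')K+4H+1\le3K .$$
Take the elements $w_1,\dots,w_\rho$ given by the hypothesis for $\varepsilon'$. Let $U$ be the real span of the $\hbar^aw_l$ with $a\le H$. Then $U\subseteq W(2H,(1+\varepsilon')K)$ and $\dim U=\rho(H+1)$. Every nonzero element of $U$ has order at most $m_i$.

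Work modulo $\hbar^{H'}$. Let $v^{(0)},\dots,v^{(L-1)}\in U$, with first nonzero member $v^{(c)}$. Write
$$\sum_{t<L}\Psi^{jt}v^{(t)}=\Psi^{jc}v .$$
By (7), $v-v^{(c)}$ is divisible by $G=\psi^{j-2H'}$, which has order at least $6K$. The Claim gives $\operatorname{ord}v\le m_i+4H$. By (7) again, the sum has order at most
$$m_i+4H+7K(L-1)\le m_{i+1}.$$

Now consider the $\mathbb R[\hbar]$-module generated by the Taylor polynomials of degree $m_{i+1}$ of the $\Psi^{jt}w_l$, $t<L$. It is free. We have just shown that its image modulo $\hbar^{H'}$ has real dimension at least $L\rho(H+1)$. Its rank is therefore at least $L\rho(H+1)/H'\ge L\rho/2$, so at least that many generators are independent. They lie in $W(\varepsilon K,(1+\varepsilon)K)$, because $Lje\le7LKe/o\le\varepsilon K/2$. This completes the induction.

There are only $\binom{m_i+d}{d}$ Taylor coefficients. Taking $i=d+1$ and $K\to\infty$ gives
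$$(L/2)^{d+1}\le\big(1+7L(d+1)\big)^d,$$
which is false for large $L$.

So $\nabla\varphi$ is algebraic, and so is its inverse $\nabla A$. Being analytic, both are semialgebraic on every open convex semialgebraic subset of their domains [Bochnak et al., 1998, Section 8.1].

### Step 2: The unconstrained coordinates

Consider a line $x+te$ with $e\in\{0\}\times\mathbb R^q$. It lies in $\Omega$. By (2), for every real $n\ge n_0$, the function
$$\Phi_n(t)=e^{n(\varphi(x+te)-\varphi(x))}$$
is a moment generating function that is finite on $\mathbb R$. It is therefore entire. It has no zeros, since $\Phi_n'/\Phi_n=(n/n_0)\Phi_{n_0}'/\Phi_{n_0}$ must have integer residues for every real $n\ge n_0$.

So the derivative of $\varphi$ along the line is entire and algebraic, hence a polynomial. By the theorem of Marcinkiewicz [1939], a polynomial cumulant generating function has degree at most two. Thus $\varphi(\lambda,b)$ is quadratic in $b$, and
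$$\varphi_y(\lambda):=\inf_b\big[\varphi(\lambda,b)-b^\top y\big]=f_0(\lambda)-y^\top f_1(\lambda)-\tfrac12y^\top M(\lambda)y, \tag{8}$$
where $M=(\nabla_b^2\varphi)^{-1}$ is positive definite. Each $\varphi_y$ is convex. Letting $y\to\infty$ shows that $M$ is matrix concave.

Put $g=(\det M)^{1/2}$, with $g=1$ if $q=0$, and put $a_y(s)=A(-s,y)$. Then $\varphi_y(\lambda)=\sup_s[-s^\top\lambda-a_y(s)]$, and $-\nabla a_y$ maps the domain of $a_y$ onto $\Omega_0$. The Schur complement of $\nabla^2a_y$ in $\nabla^2A$ is $M$, so
$$J=(\det\nabla^2a_y)^{1/2}\,g(-\nabla a_y).$$

By Gaussian integration,
$$e^{n\varphi(\lambda,b)}=(n/2\pi)^{q/2}g(\lambda)\int e^{n(b^\top y+\varphi_y(\lambda))}dy .$$
Insert this in (2) and use uniqueness of Laplace transforms in $b$. With $C_1(n)=(n/2\pi)^{q/2}C(n)$, we get
$$\int e^{-n(s^\top\lambda+a_y(s))}(\det\nabla^2a_y)^{1/2}\,g(-\nabla a_y)\,ds=C_1(n)\,g(\lambda)\,e^{n\varphi_y(\lambda)}. \tag{9}$$
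For almost every $y$, this holds for all integers $n\ge n_0$ and all rational $\lambda\in\Omega_0$. The left side is convex in $\lambda$, so (9) extends to all of $\Omega_0$.

### Step 3: The corner determines the family

Fix a $y$ for which (9) holds. Translating $s$ and adding a constant to $a_y$ preserve (9), and change $\varphi_y$ by an affine function. Use them to remove the linear term in Definition 5(b) and to normalize the constant. Call the resulting function $a$. For $s$ in the orthant, as $\varepsilon\to0$,
$$a_\varepsilon(s):=a(s/\varepsilon)-|\nu|\log\varepsilon=a^0(s)+o(\varepsilon),\qquad a^0(s)=-\sum_i\nu_i\log s_i .$$
The derivative $\partial_\varepsilon a_\varepsilon$ is semialgebraic by Step 1. Integrating its Puiseux series shows that, for generic $s$, the difference $a_\varepsilon-a^0$ is a Puiseux series in which *every exponent exceeds one*.

The function $g$ is semialgebraic on a small cube $(0,c)^r\subseteq\Omega_0$. If $q>0$, then $g^{2/q}$ is positive and concave, by Minkowski's determinant inequality. So its values at $\varepsilon\lambda$ and $\varepsilon\lambda'$ have a bounded ratio as $\varepsilon\to0$. Hence, for a single exponent $e$, the functions $g_\varepsilon(\lambda)=\varepsilon^{-e}g(\varepsilon\lambda)$ converge to a positive function $g_0$, homogeneous of degree $e$. A positive concave function on the orthant is nondecreasing in each variable, so the same holds for $g_0$.

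*There are no correction terms.* Identity (9) also holds for $(a_\varepsilon,g_\varepsilon)$. Write its amplitude as $V_\varepsilon\prod_i\sqrt{\nu_i}/s_i$, and regard functions of $s$ as functions of $\lambda=\nu/s$. Then $V_\varepsilon\to g_0$.

Suppose that a positive exponent occurs in the series of $a_\varepsilon$, $V_\varepsilon$ or $g_\varepsilon$. Let $\delta$ be the least one, and let $f$, $v$, $g_1$ be the respective coefficients of $\varepsilon^\delta$. The functions $fg_0$, $v$, $g_1$ are semialgebraic, homogeneous of degree $e+\delta$, and not all zero. The conjugate of $a_\varepsilon$ has first correction $-\varepsilon^\delta f$.

Take the terms of order $1$ and $\varepsilon^\delta$ in each coefficient of the Laplace expansion of (9). On a dense open set they give
$$\mathcal Lg_0=C_1g_0,\qquad \mathcal L(v-nfg_0)=C_1(g_1-nfg_0). \tag{10}$$
Here $\mathcal L$ is the operator (5), and both $\mathcal L$ and $C_1$ are read as asymptotic series in $\hbar$. Since $\mathcal L$ commutes with coordinate scalings, its coefficients are polynomials in the operators $D_i=\lambda_i\,\partial/\partial\lambda_i$.

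Equations of this kind are preserved when we expand as $\lambda_1\to0$ and keep only the lowest power of $\lambda_1$ that occurs in any of the functions involved. Do this for $\lambda_1,\dots,\lambda_r$ in turn, separately for the two equations in (10).

The first equation gives $C_1=E_\kappa$ for some $\kappa\in\mathbb Q^r$ with $|\kappa|=e$. Monotonicity of $g_0$ passes to these limits, so $\kappa\ge0$. The second gives $\alpha\in\mathbb Q^r$ with $|\alpha|=e+\delta$, and real constants $c_1,c_2,c_3$, not all zero, such that
$$E_\alpha(n)\,(c_1-nc_2)=E_\kappa(n)\,(c_3-nc_2) \tag{11}$$
as asymptotic series. If $c_2\ne0$, then $f\neq0$, and hence $\delta>1$.

We contradict (11) by counting poles of the gamma functions. Write $[z]$ for the unit mass at $z$, and put
$$\mu_\alpha=\sum_{i}\sum_{l\ge0}\Big[\frac{\alpha_i-l}{\nu_i}\Big],\qquad \sigma=\mu_\kappa-\mu_\alpha+\delta\,[0]+\Big[\frac{c_1}{c_2}\Big]-\Big[\frac{c_3}{c_2}\Big].$$
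The last two terms are omitted if $c_2=0$. Take logarithms in (11) and differentiate twice in $n$, using (4) and $(\log\Gamma)''(z)=\sum_{l\ge0}(z+l)^{-2}$. We find that
$$\int\frac{\sigma(dz)}{(n-z)^2}=\int_0^\infty e^{-nt}\,t\,\hat\sigma(t)\,dt,\qquad\hat\sigma(t)=\int e^{zt}\sigma(dz),$$
has zero asymptotic expansion. Summing the geometric series shows that $t\hat\sigma(t)$ is analytic on $[0,\infty)$. By Watson's lemma it vanishes identically, so $\sigma=0$.

Take a maximal set $I$ of indices whose $\nu_i$ have rational ratios. Take a large $R$ such that $R\nu_i$ is an integer for $i\in I$. For $i\notin I$ it is irrational. The equation $\sigma\{-R\}=0$ then says that $\kappa$ and $\alpha$ have equally many integer entries in $I$. So they have equally many integer entries in total.

Since $\kappa\ge0$, it has at least as many *nonnegative* integer entries as $\alpha$. That is, $\mu_\kappa\{0\}\ge\mu_\alpha\{0\}$. Now $\sigma\{0\}=0$ gives $\delta\le0$ if $c_2=0$, and $\delta\le1$ if $c_2\ne0$. Both are contradictions.

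*Conclusion.* We have shown that $a=a^0$ and $g=g_0$ on open sets, and hence everywhere by analyticity. So $\Omega_0$ is the orthant, and $\varphi_y+\sum_i\nu_i\log\lambda_i$ is affine in $\lambda$ for almost every $y$.

By (8), the functions $f_0+\sum_i\nu_i\log\lambda_i$, $f_1$ and $M$ are affine. Write $M=M_0+\sum_i\lambda_iM_i$. All these matrices are positive semidefinite, because $M$ is positive definite on the orthant.

Now compute $A(-s,y)=\sup_\lambda[-s^\top\lambda-\varphi_y(\lambda)]$. We obtain (1), up to an affine change of $\theta$ and the addition of an affine function. These changes replace the family by an affine image. Moreover, $g$ is homogeneous and $\mathcal Lg=C_1g$.

### Step 4: The complex structure

Stirling's formula gives
$$E_\alpha/E_0=1+\tfrac\hbar2Q(\alpha)+O(\hbar^2),\qquad Q(\alpha)=\sum_i\frac{\alpha_i(\alpha_i+1)}{\nu_i}.$$
Therefore, for some constant $c$,
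$$Q(D)g=cg. \tag{12}$$

*The coordinates $z_i$.* Choose coordinates in $\mathbb R^q$ with $M_0+\dots+M_r=I$. By homogeneity, $\det(M_0+t(I-M_0))$ is a monomial in $t$, so $M_0$ is an orthogonal projection.

For $0\le i\le r$, let $U_i=\ker(I-M_i)$ and $j_i=\dim U_i$. Every other $M_l$ vanishes on $U_i$. So these spaces are mutually orthogonal, and they supply the coordinates $z_i$ of Definition 4. Let $V$ be their orthogonal complement. Then
$$g=\lambda^{j/2}\sqrt P,\qquad P(\lambda)=\det\Big(\sum_{i\ge1}\lambda_iM_i|_V\Big).$$
Since $I-M_i$ is positive definite on $V$, no $\lambda_i$ divides $P$, and the degree of $P$ in $\lambda_i$ equals the rank of $M_i|_V$.

*$P$ is a square.* Let $F$ be a real irreducible factor of $P$, of multiplicity $\mu$. Dividing (12) by $g$ gives an identity of rational functions. Its double pole along $F$ must cancel, so $F$ divides
$$\frac\mu2\Big(\frac\mu2-1\Big)\sum_i\frac{(D_iF)^2}{\nu_i}.$$
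For real $\lambda$, the polynomial $t\mapsto P(\lambda+t\mathbf 1)$ is a characteristic polynomial of a symmetric matrix, so its roots are real. For generic $\lambda$, the roots of $F(\lambda+t\mathbf1)$ are therefore real, simple, and different from every $-\lambda_i$. This gives a real zero of $F$ at which $\sum_i(D_iF)^2/\nu_i>0$. Hence $\mu=2$, and $P=G^2$ for a real homogeneous polynomial $G$.

*$G$ is multi-affine.* The polynomial $G$ is stable, meaning that it has no zero with all $\operatorname{Im}\lambda_i>0$. The support of a real homogeneous stable polynomial has the following exchange property [Choe et al., 2004; see Brändén and Huh, 2020, Section 2]. If $\beta,\beta'$ are in the support and $\beta_i>\beta_i'$, then for some $l$ with $\beta_l<\beta_l'$, both $\beta-e_i+e_l$ and $\beta'+e_i-e_l$ are in the support.

By (12), $Q(j/2+\beta)=c$ for every $\beta$ in the support. Comparing these four points gives
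$$\frac{\beta_i-\beta_i'-1}{\nu_i}+\frac{\beta_l'-\beta_l-1}{\nu_l}=0 .$$
Both terms are nonnegative, so $\beta_i-\beta_i'=1$. As $\lambda_i$ does not divide $G$, the degree of $G$ in $\lambda_i$ is at most one. Thus $M_i|_V$ has rank zero or two. Write $M_i|_V=\ell_i^\top\ell_i$ with real-linear maps $\ell_i:V\to\mathbb R^2$. We are free to compose each $\ell_i$ with an orthogonal map of $\mathbb R^2$.

*The maps $\ell_i$ are complex linear.* Let $\Pi$ be the matrix with $2\times2$ blocks $\Pi_{il}=\ell_i\ell_l^\top$, and let $Z=\operatorname{diag}(t_iI_2)$. Then
$$\det(I+Z\Pi)=G(\mathbf1+t)^2 .$$
Setting some $t_i$ to zero shows that the corresponding determinant is a square for every principal block submatrix $\Pi_S$.

Suppose that all blocks of $\Pi_S$ are diagonal. Then $\Pi_S$ is a direct sum of two $|S|\times|S|$ matrices $\Pi'$ and $\Pi''$. The square is then a product of two multi-affine polynomials, each with constant term one. Both are squarefree, so they are equal. In particular,
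$$\det\Pi'=\det\Pi''. \tag{13}$$
We use this three times.

1. For $S=\{i\}$, diagonalize $\Pi_{ii}$. By (13), it is a scalar matrix.

2. For $S=\{i,l\}$, use the singular value decomposition of $\Pi_{il}$. By (13), its singular values are equal, so it is a multiple of an orthogonal matrix.

3. Let $S$ be a chordless cycle in the graph of nonzero off-diagonal blocks. Make all its edge blocks but one positive scalars. If the last had negative determinant, a common rotation would make it a multiple of $\operatorname{diag}(1,-1)$. Then $\det\Pi'-\det\Pi''$ would be $\pm4$ times the product of the edge entries, contrary to (13).

So the signs of $\det\Pi_{il}$ multiply to $+1$ around every chordless cycle, and hence around every cycle. After reflecting some of the $\ell_i$, all blocks are multiples of rotations. Then $\Pi$ is complex linear on $(\mathbb R^2)^r=\mathbb C^r$.

The map $(\ell_1,\dots,\ell_r)$ is injective on $V$, and its image is the range of $\Pi$, which is a complex subspace. This identifies $V$ with $\mathbb C^k$ in such a way that every $\ell_i$ is complex linear. The family is a matroid family.

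*Balance.* By (6) and (12),
$$Q(j/2+1_B)=Q(j/2)+2\sum_{i\in B}\omega_i$$
is the same for all bases $B$. Let $i\neq l$ lie in a circuit. Extend the circuit minus $l$ to a basis $B$. Replacing $i$ by $l$ in $B$ gives another basis, so $\omega_i=\omega_l$. The family is balanced. ∎
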